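# The Sharp Order of the Solvability Gap in Exploratory Linear-Quadratic Control under Knightian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Fei and Fei obtained a solvability equivalence between exploratory and non-exploratory linear-quadratic (LQ) control under Knightian uncertainty, for scalar models with a concave quadratic value function. We determine how far this equivalence extends at the level of values. We consider discounted LQ problems in any dimension, with possibly indefinite rewards and a discount rate that dominates the growth of the uncontrolled system. The noise is a $G$-Brownian motion whose covariance ranges over a compact convex set $\Gamma$ of positive definite matrices. Each of the two problems has a threshold for the control weight above which its value is finite. We prove that the largest gap between these thresholds, over normalized problems, has exactly the order of the distance from $\Gamma$ to a line segment, with dimension-free constants. If $\Gamma$ is a segment, the thresholds coincide, and the values converge as exploration vanishes for all but countably many shifts of the control weight. For every other $\Gamma$, we construct a problem with a quadratic value function and an optimal linear feedback whose exploratory value is $+\infty$ for every exploration weight.

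## I. Introduction

Entropy regularization is a standard way to make a reinforcement learning agent explore. Wang et al. [2] formulated it in continuous time through relaxed controls. They showed that the scalar exploratory LQ problem and its classical counterpart can be solved from each other, and that the first converges to the second as the exploration weight $\lambda$ tends to zero. Tang et al. [3] proved convergence of values for uniformly elliptic problems. Hu et al. [4] studied multidimensional exploratory LQ problems with indefinite costs. These works use a single prior.

Peng's $G$-expectation [5] describes an agent who does not know the covariance of the noise. Redjil and Choutri [8] studied relaxed controls in this framework, with compact action sets and an uncontrolled diffusion coefficient. Li, Fei and Fei [1] introduced entropy regularization with controlled diffusion. Their Propositions 2 and 4 give solvability equivalence and vanishing exploration when the state, action and noise are scalar and the value function is a concave quadratic.

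Under that concavity assumption, the largest variance is always the worst case. However, the rewards in [1] may be indefinite, since their cross term is unrestricted. It is therefore natural to ask for which ambiguity sets the conclusions survive without concavity and in higher dimensions.

Some restriction is needed. Let $\Gamma$ consist of the symmetric $2\times2$ matrices with trace $3/2$ and eigenvalues in $[1/2,1]$. Take $dx_t=u_t^\top dB_t$, discount rate $\rho$, and reward $\rho x^2-\frac58|u|^2$. When the covariance is $\gamma_t$, the payoff is
$$x^2+\mathbb E\int_0^\infty e^{-\rho t}\big(u_t^\top\gamma_tu_t-\tfrac58|u_t|^2\big)dt .$$
Against an ordinary action, nature can arrange $u^\top\gamma u=|u|^2/2$, so $u=0$ is optimal. The randomized action $\mathcal N(0,s^2\mathrm{Id})$ earns $s^2/4$ per unit time under every prior, so the exploratory value is infinite.

A general answer faces three difficulties.

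1. No Riccati equation is available in general. Actions are unbounded, and the values being compared may be infinite.
2. Switching rapidly between actions on a fixed schedule does not reproduce a randomized control, because nature can change the covariance with each action.
3. A counterexample must be found for an arbitrary given $\Gamma$, and it should respect the sign conditions of [1].

We obtain the following results under the stability assumption (H) of Section II. Here $w(\Gamma)$ is the distance from $\Gamma$ to a segment, and the *solvability gap* is the difference between the two thresholds for finiteness of the value.

- The solvability gap is at most $C_*w(\Gamma)$. The constant depends only on bounds for the coefficients and the ellipticity, and not on any dimension (Theorem 1).
- For every $\Gamma$ that is not a segment, some normalized problem has gap at least $w(\Gamma)/304$ (Theorem 2).
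- Consequently, the thresholds agree for all LQ problems if and only if $\Gamma$ is a segment. The same condition characterizes convergence of the values outside a countable set of shifts of the control weight (Theorem 3).
- For every other $\Gamma$, convergence can fail even when both problems have optimal controls. With a vector state, the optimal policy need not concentrate even when the noise is scalar (Propositions 2 and 3).

The positive results concern values and do not assert that optimal controls exist. The counterexamples have indefinite value functions, so they do not contradict [1].

Several ingredients are known. That randomization can hedge ambiguity goes back to Raiffa [9]. Buckdahn et al. [10] and Sîrbu [11] constructed mixed values for stochastic differential games without the Isaacs condition. The difference between two and three quadratic forms is the subject of Yuan's lemma and the S-lemma [12]–[14]. Our switching rule is a version of Blackwell's approachability strategy [15], and our auxiliary state resembles the guide of Krasovskii and Subbotin [16]. To our knowledge, the classification of ambiguity sets, the two-sided estimate, and the underlying purification of controlled diffusion under $G$-expectation are new.

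Section II sets up the model. Sections III and IV prove the upper and lower bounds. Section V treats solvability equivalence and vanishing exploration, and Section VI concludes. Two lemmas are proved in the appendices.

## II. Basic Model

### A. Preliminaries on Sublinear Expectations

Let $\mathbb S^d$ be the space of symmetric $d\times d$ matrices. We write $|\cdot|$ for the Euclidean or Frobenius norm, a dot for its inner product, and $\|\cdot\|$ for the operator norm.

Let $\Gamma\subset\mathbb S^d$ be a nonempty compact convex set of positive definite matrices. After rescaling the noise, we assume
$$\underline\sigma^2\mathrm{Id}\preceq\gamma\preceq\mathrm{Id}\qquad(\gamma\in\Gamma)$$
with $\underline\sigma>0$. Let $\mathcal P_\Gamma$ be the set of laws on continuous paths starting at zero under which the canonical process $B$ is a martingale with $d\langle B\rangle_t=\gamma_tdt$ and $\gamma_t\in\Gamma$. Under $\hat{\mathbb E}=\sup_{\mathbb P\in\mathcal P_\Gamma}\mathbb E_{\mathbb P}$, the process $B$ is a $G$-Brownian motion [5]–[7]. The lower expectation is $\mathcal E=\inf_{\mathbb P\in\mathcal P_\Gamma}\mathbb E_{\mathbb P}$.

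Fix $\rho>0$ and put $\|Y\|_{\mathbb P}^2=\mathbb E_{\mathbb P}\int_0^\infty e^{-\rho t}|Y_t|^2dt$. A process is *elementary* if it is a finite sum $\sum_iY_i\mathbf 1_{[t_i,t_{i+1})}$, with each $Y_i$ a bounded continuous function of the path up to $t_i$. It is *admissible* if it is a limit of elementary processes in the norm $\sup_{\mathbb P}\|\cdot\|_{\mathbb P}$. This is the discounted version of Peng's space $M_G^2$.

**Definition 1.** The distance from $\Gamma$ to a segment is
$$w(\Gamma)=\min_{\gamma^0,\gamma^1\in\Gamma}\ \max_{\gamma\in\Gamma}\ \min_{\gamma'\in[\gamma^0,\gamma^1]}\|\gamma-\gamma'\| .$$

We abbreviate it to $w$ and count a point as a segment. Scalar noise has $w=0$, as do two noises of which only the correlation is uncertain. Two noises whose variances range independently over nondegenerate intervals have $w>0$.

### B. LQ Modeling under Knightian Uncertainty

The state $x_t\in\mathbb R^n$ and the action $u_t\in\mathbb R^m$ satisfy
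$$dx_t=(Ax_t+Fu_t)dt+\sigma(x_t,u_t)dB_t,\qquad x_0=x, \tag{1}$$
where $\sigma(x,u)\in\mathbb R^{n\times d}$ is linear in $(x,u)$. The reward is
$$r(x,u)=-\big(\tfrac12x^\top Mx+u^\top Ix+\tfrac12u^\top Ku+P^\top x+Q^\top u\big),$$
with $M$ and $K$ symmetric. The sign conditions of [1] are $M\succeq0$ and $K\succ0$. Our upper bound does not need them. The non-exploratory value is
$$V^{\rm ne}(x)=\sup_{u\ \text{admissible}}\mathcal E\int_0^\infty e^{-\rho t}r(x_t,u_t)dt .$$

Every LQ problem in this paper satisfies the following assumption for some $L\ge1$.

**(H)** We have $\rho\ge1/L$ and $\|F\|,\|M\|,\|I\|,|P|\le L$. For all $x$, $u$ and $\gamma\in\Gamma$,
$$|\sigma(x,u)|\le L(|x|+|u|),\qquad 2x^\top Ax+\operatorname{tr}\big(\sigma(x,0)\gamma\sigma(x,0)^\top\big)\le(\rho-1/L)|x|^2 .$$

Any coefficients satisfy (H) when $\rho$ and $L$ are large enough. Constants denoted by $C$ depend only on $L$ and $\underline\sigma$. Constants denoted by $c$ may depend on other fixed data, but never on the prior.

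For a distribution $\theta$ on $\mathbb R^m$ with mean $\mu$ and covariance $S^2$, where $S\succeq0$, write $\alpha=(\mu,S)$. Define
$$\Sigma(x,\alpha)=\big[\sigma(x,\mu),\ \sigma(0,Se_1),\dots,\sigma(0,Se_m)\big],\qquad \tilde r(x,\alpha)=r(x,\mu)-\tfrac12\operatorname{tr}(SKS).$$
For $\xi\in\mathbb R^m$ we always write $z=(1,\xi)\in\mathbb R^{m+1}$, with coordinates indexed from zero. Then
$$\sigma(x,\mu+S\xi)=\Sigma(x,\alpha)(z\otimes\mathrm{Id}_d). \tag{2}$$

Let $W=(W^0,\dots,W^m)$ be the $G$-Brownian motion associated with $\Gamma^\sharp=\{\mathrm{Id}_{m+1}\otimes\gamma:\gamma\in\Gamma\}$. The exploratory state equation is
$$dX_t=(AX_t+F\mu_t)dt+\Sigma(X_t,\alpha_t)dW_t,\qquad X_0=x. \tag{3}$$
Its covariance rate is $\int\sigma(X_t,u)\gamma_t\sigma(X_t,u)^\top\theta_t(du)$. For $n=m=d=1$, it thus has the drift and covariance of equation (14) in [1]. As there, nature responds to the distribution $\theta_t$ and not to a sample from it. For a standard scalar Brownian motion, (3) is the representation used in [4].

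### C. Entropy Regularization and Solvability Thresholds

Let $\mathcal H(\theta)=-\int\theta\ln\theta\,du$. For $\lambda>0$, the exploratory value is
$$V^\lambda(x)=\sup_\theta\inf_{\mathbb Q\in\mathcal P_{\Gamma^\sharp}}\mathbb E_{\mathbb Q}\int_0^\infty e^{-\rho t}\big(\tilde r(X_t,\alpha_t)+\lambda\mathcal H(\theta_t)\big)dt .$$
The supremum runs over progressively measurable densities whose pair $\alpha$ is admissible. Since $\mathcal H(\theta)\le c(1+|S|^2)$, each payoff is well defined in $[-\infty,\infty)$.

Write $J_{\mathbb Q}(x,\alpha)$ for the payoff without entropy. Put $V^0(x)=\sup_\alpha\inf_{\mathbb Q}J_{\mathbb Q}(x,\alpha)$, where $\alpha$ is admissible and $S$ may be singular.

**Lemma 1.** *Let $dY=(AY+f)dt+(\sigma(Y,0)+g)dB$ under a prior, with $Y_0$ deterministic and $f,g$ square integrable on bounded intervals. Then*
$$\frac1{2L}\mathbb E\int_0^te^{-\rho s}|Y_s|^2ds\le|Y_0|^2+\mathbb E\int_0^te^{-\rho s}\big(2Y_s^\top f_s+C|g_s|^2\big)ds. \tag{4}$$
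*If $f$ and $g$ vanish after $t_0$, then $e^{-(\rho-1/L)t}\mathbb E|Y_t|^2$ is nonincreasing for $t\ge t_0$. The same statements hold with $\Sigma,W$ in place of $\sigma,B$.*

*Proof.* Apply Itô's formula to $e^{-\rho t}|Y_t|^2$ and use (H). The terms containing $g$ are at most
$$2L|Y||g|+|g|^2\le|Y|^2/(2L)+(2L^3+1)|g|^2.\qquad\blacksquare$$

In particular, $\|X\|_{\mathbb Q}\le C(|x|+\|\alpha\|_{\mathbb Q})$. Since $X$ is linear in $(x,\alpha)$,
$$|J_{\mathbb Q}(x+x',\alpha+\alpha')-J_{\mathbb Q}(x,\alpha)|\le c\,(|x'|+\|\alpha'\|_{\mathbb Q})\big(1+|x|+|x'|+\|\alpha\|_{\mathbb Q}+\|\alpha'\|_{\mathbb Q}\big). \tag{5}$$
The non-exploratory payoff satisfies the same estimate. Hence elementary controls suffice in the definitions of $V^{\rm ne}$ and $V^0$.

A subscript $k\in\mathbb R$ means that $K$ is replaced by $K+k\,\mathrm{Id}$. This subtracts $\frac k2|u|^2$ from $r$ and $\frac k2|\alpha|^2$ from $\tilde r$. All values lie in $(-\infty,\infty]$ and are nonincreasing in $k$.

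**Definition 2.** The solvability thresholds are
$$k^{\rm ne}=\inf\{k:V_k^{\rm ne}(x)<\infty\},\qquad k^{\rm ex}=\inf\{k:V_k^\lambda(x)<\infty\}.$$
The solvability gap is $k^{\rm ex}-k^{\rm ne}$.

**Proposition 1.** *For $\lambda>0$ and $0<\varepsilon\le1$,*
$$V^0_{k+\varepsilon}(x)-c\varepsilon+\frac{m\lambda}\rho\ln\varepsilon\ \le\ V_k^\lambda(x)\ \le\ V^0_{k-\varepsilon}(x)+\frac{m\lambda}{2\rho}\ln\frac{2\pi\lambda}\varepsilon, \tag{6}$$
*with $c$ independent of $\lambda$ and $\varepsilon$. Both thresholds are real and independent of $x$, and $k^{\rm ex}$ is the same for all $\lambda\ge0$.*

*Proof.* The Gibbs variational inequality gives
$$\lambda\mathcal H(\theta)-\frac\varepsilon2|\alpha|^2\le\frac{m\lambda}2\ln\frac{2\pi\lambda}\varepsilon,$$
which proves the upper bound.

For the lower bound, replace $(\mu,S)$ by the Gaussian policy with pair $(\mu,S+\varepsilon\,\mathrm{Id})$. Its entropy is at least $m\ln\varepsilon$. By (5), the loss of reward under $\mathbb Q$ is at most $\frac\varepsilon2\|\alpha\|_{\mathbb Q}^2+c\varepsilon$. This proves (6), and hence independence of $\lambda$.

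By (5), a fixed change of $x$ alters the payoff by at most $\frac\varepsilon2\|\alpha\|_{\mathbb Q}^2+c_\varepsilon$, so it does not alter the threshold. Finally, $|J_{\mathbb Q}(x,\alpha)|\le c(1+\|\alpha\|_{\mathbb Q}^2)$. The value is therefore finite for $k\ge2c$, and large constant controls make it infinite for $k<-2c$. The same arguments apply to $k^{\rm ne}$. ∎

## III. Replacing Randomized Controls by Ordinary Controls

By (2), the ordinary control $u=\mu+S\xi$ drives the state with the noise $\int(z\otimes\mathrm{Id})dB$. We shall choose $\xi$ so that this noise, after a small linear correction, behaves like $W$ under every prior. The algebraic input is the following form of Yuan's lemma [12]. We include the random-sign proof, which follows [14].

**Lemma 2.** *Let $f_0,f_1$ be polynomials of degree at most two on $\mathbb R^m$ with zero mean under the standard Gaussian law. For each $\varepsilon>0$, there is $\xi$ with $f_0(\xi)<\varepsilon$ and $f_1(\xi)<\varepsilon$.*

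*Proof.* Write $f_i(\xi)-\varepsilon=z^\top N_iz$ with $N_i$ symmetric. Then $\operatorname{tr}N_i=-\varepsilon$. Let $v$ be the sum of an orthonormal eigenbasis of $N_0$ with independent uniform signs. Every choice of signs gives $v^\top N_0v=-\varepsilon$, and the mean of $v^\top N_1v$ is $-\varepsilon$. So both forms are negative at some $v$. Perturb it so that $v_0\ne0$, and take $z=v/v_0$. ∎

Fix a number $\eta$ with $w/\underline\sigma^2<\eta\le1+\underline\sigma^{-2}$. Put $\phi(\xi)=zz^\top-\mathrm{Id}$. This matrix lies in the subspace $\mathbb S_0\subset\mathbb S^{m+1}$ of matrices with zero $(0,0)$ entry.

Given $T_1,\dots,T_\nu\in\mathbb S^{(m+1)d}$, a *move* is a pair $a=(\xi,j)\in\mathbb R^m\times\{1,\dots,\nu\}$. Its *defect* against $\gamma$ is the element
$$\zeta(a,\gamma)=\big(T_j(zz^\top\otimes\gamma)T_j-\mathrm{Id}\otimes\gamma\ ;\ 0,\dots,\phi(\xi),\dots,0\big)$$
of $\mathbb H=\mathbb S^{(m+1)d}\times\mathbb S_0^\nu$, with $\phi(\xi)$ in position $j$. It is affine in $\gamma$.

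**Lemma 3.** *There are $T_1,\dots,T_\nu$ with $\|T_j-\mathrm{Id}\|\le\eta$, and a finite set $\mathcal Z$ of moves, such that*
$$\min_{a\in\mathcal Z}\max_{\gamma\in\Gamma}N\cdot\zeta(a,\gamma)<0\qquad\text{for every }N\in\mathbb H\setminus\{0\}.$$

*Proof.* Put $\beta=1+w/\underline\sigma^2$ and $\tau=1+\eta>\beta$. For a symmetric matrix $H$ with positive and negative parts $H_\pm\succeq0$, define
$$\Phi(H)=\beta H_+-\beta^{-1}H_- .$$
Let $[\gamma^0,\gamma^1]$ attain the minimum in Definition 1. For $\gamma\in\Gamma$, let $\gamma'$ be a nearest point of this segment. Then $\gamma\preceq\beta\gamma'$ and $\gamma'\preceq\beta\gamma$. Hence, for every $U\succeq0$,
$$H\cdot(U\otimes\gamma)\le\Phi(H)\cdot(U\otimes\gamma'),\qquad H\cdot(U\otimes\gamma')\le\Phi(H)\cdot(U\otimes\gamma). \tag{7}$$

We first choose the matrices. Given $H\ne0$, let $T$ equal $\tau^{-1}$ on the positive eigenspaces of $H$ and $\tau$ on the others. Then $\|T-\mathrm{Id}\|\le\eta$, and
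$$\Phi(\Phi(THT))-H=-(1-\beta^2/\tau^2)H_+-(\tau^2/\beta^2-1)H_- .$$
This matrix is negative semidefinite and nonzero, so
$$\max_{\gamma\in\Gamma}\big[\Phi(\Phi(THT))-H\big]\cdot(\mathrm{Id}\otimes\gamma)<0. \tag{8}$$
For fixed $T$, the matrices $H$ satisfying (8) form an open cone. By compactness of the unit sphere, finitely many matrices $T_1,\dots,T_\nu$ serve for all $H\ne0$.

Now let $N=(H;N_1,\dots,N_\nu)\ne0$. If $H=0$, choose $j$ with $N_j\ne0$. The polynomial $N_j\cdot\phi(\xi)$ is nonconstant and has zero Gaussian mean. It is therefore negative at some $\xi$, and $(\xi,j)$ is the required move.

If $H\ne0$, choose $j$ so that (8) holds for $T_j$, and denote its left side by $-\varepsilon$. Put $H'=\Phi(T_jHT_j)$ and
$$f(\xi,\gamma')=N_j\cdot\phi(\xi)+H'\cdot(\phi(\xi)\otimes\gamma').$$
Lemma 2 gives $\xi$ with $f(\xi,\gamma')<\varepsilon$ at both endpoints $\gamma^0,\gamma^1$, and hence on the whole segment. Using (7) twice, we obtain for every $\gamma\in\Gamma$
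$$\begin{aligned}N\cdot\zeta((\xi,j),\gamma)&\le f(\xi,\gamma')+H'\cdot(\mathrm{Id}\otimes\gamma')-H\cdot(\mathrm{Id}\otimes\gamma)\\&<\varepsilon+[\Phi(H')-H]\cdot(\mathrm{Id}\otimes\gamma)\le0 .\end{aligned}$$
Each move serves an open cone of vectors $N$. Compactness of the unit sphere of $\mathbb H$ gives the finite set $\mathcal Z$. ∎

The next lemma turns these moves into a control by always playing against the accumulated defect. Its proof is in Appendix A.

**Lemma 4.** *For each $h\in(0,1]$, there is an adapted $\mathcal Z$-valued process $a_t=(\xi_t,j_t)$ with the following properties.*

1. *The process $\xi\mathbf 1_{[0,t)}$ is admissible for every $t$.*
2. *The path $W^h=\int_0^\cdot T_{j_s}(z_s\otimes\mathrm{Id})dB_s$ is a continuous nonanticipative function of the path $B$.*
3. *For all $\mathbb P\in\mathcal P_\Gamma$ and $t\ge0$, with $c$ independent of $h$ and $t$,*
$$\mathbb E_{\mathbb P}\Big|\int_0^t\zeta(a_s,\gamma_s)ds\Big|^2\le c(1+t)h. \tag{9}$$

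**Theorem 1.** *There is a constant $C_*=C_*(L,\underline\sigma)$ such that, under (H), for all $k$ and $x$,*
$$V_k^{\rm ne}(x)\le V_k^0(x),\qquad V^0_{k+C_*w}(x)\le V_k^{\rm ne}(x)+C_*w(1+|x|^2). \tag{10}$$
*In particular, $0\le k^{\rm ex}-k^{\rm ne}\le C_*w$.*

*Proof.* An ordinary control $u$ defines the pair $(u(W^0),0)$. Under every exploratory prior, the law of $W^0$ belongs to $\mathcal P_\Gamma$. This proves the first inequality.

For the second, assume $V_k^{\rm ne}(x)<\infty$. Fix an elementary pair $\alpha$, vanishing after $t_0$. Use Lemma 4 to define
$$\alpha^h=(\mu^h,S^h)=\alpha(W^h),\qquad u^h=\mu^h+S^h\xi .$$
The pair $\alpha^h$ is elementary, so $u^h$ is admissible. Let $x^h$ be its state. Choose a prior $\mathbb P_h$ under which its payoff is at most $V_k^{\rm ne}(x)+h$, and write $\mathbb E_h$ for the expectation. Under $\mathbb P_h$, let $X^h$ solve (3) with $\alpha^h,W^h$ in place of $\alpha,W$.

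The processes $\alpha^h$, $u^h$ and $d\langle W^h\rangle/dt$ are bounded uniformly in $h$. On each bounded time interval, the Burkholder and Gronwall inequalities therefore bound all moments of $W^h,x^h,X^h$ uniformly in $h$. They also bound the $L^4$ norms of their increments over $[s,t]$ by $c|t-s|^{1/2}$.

*Step 1: the limiting prior.* The laws of $(W^h,\langle B\rangle)$ are tight. From now on, let $h\to0$ along a sequence on which they converge, with limit $(W,\Xi)$. All difference quotients of $\Xi$ lie in $\Gamma$.

By the first component of (9), $\langle W^h\rangle_t-\mathrm{Id}\otimes\langle B\rangle_t\to0$ in $L^2$. The moment bounds allow passage to the limit in the martingale identities. Thus $W$ and $WW^\top-\mathrm{Id}\otimes\Xi$ are martingales, and the law $\mathbb Q$ of $W$ belongs to $\mathcal P_{\Gamma^\sharp}$.

For every $t$ and every polynomial $\pi$ of degree at most two,
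$$\mathbb E_h\int_0^te^{-\rho s}\pi(X^h_s,\alpha^h_s)ds\longrightarrow\mathbb E_{\mathbb Q}\int_0^te^{-\rho s}\pi(X_s,\alpha_s)ds. \tag{11}$$
Indeed, replace the state by its Euler scheme on a grid of mesh $\varepsilon$ containing the jump times of $\alpha$. The $L^2$ error is $O(\sqrt\varepsilon)$, uniformly in $h$ and also under $\mathbb Q$. The scheme is a continuous function of the driving path with uniformly bounded moments, so (11) holds for it by weak convergence. Then let $\varepsilon\to0$.

*Step 2: averaging.* Let $\Pi$ be a matrix-valued polynomial of degree at most two. For each $j$,
$$\mathbb E_h\int_0^te^{-\rho s}\,\Pi(x^h_s,X^h_s,\alpha^h_s)\cdot\phi(\xi_s)\,\mathbf 1_{\{j_s=j\}}\,ds\longrightarrow0. \tag{12}$$
To see this, freeze $e^{-\rho s}\Pi$ on the same grid, at a cost $O(\sqrt\varepsilon)$ uniformly in $h$. On each grid interval, the frozen integral tends to zero by (9) and the Cauchy–Schwarz inequality.

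Thus, in such expected integrals, we may replace $\xi$ by $0$ and $\xi\xi^\top$ by $\mathrm{Id}$, even when their coefficients depend on $j_s$.

*Step 3: comparison of states.* By (2), the difference $\Delta=x^h-X^h$ starts at zero and solves
$$d\Delta=(A\Delta+FS^h\xi)dt+(\sigma(\Delta,0)+g)dB,\qquad g=\Sigma^h(\mathrm{Id}-T_{j_t})(z\otimes\mathrm{Id}),$$
where $\Sigma^h=\Sigma(X^h,\alpha^h)$. Apply (4). The expected integral of $\Delta^\top FS^h\xi$ tends to zero by (12). Moreover,
$$|g|^2=\big[(\mathrm{Id}-T_{j_t})(\Sigma^h)^\top\Sigma^h(\mathrm{Id}-T_{j_t})\big]\cdot(zz^\top\otimes\mathrm{Id}).$$
By (12), this may be replaced by
$$|\Sigma^h(\mathrm{Id}-T_{j_t})|^2\le2L^2\eta^2\big(|X^h|^2+|\alpha^h|^2\big).$$
Consequently,
$$\mathbb E_h\int_0^te^{-\rho s}|\Delta|^2ds\le C\eta^2\,\mathbb E_h\int_0^te^{-\rho s}\big(|X^h|^2+|\alpha^h|^2\big)ds+o(1). \tag{13}$$

*Step 4: comparison of rewards.* We have
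$$\begin{aligned}|r_k(x^h,u^h)-r_k(X^h,u^h)|&\le L|\Delta|\big(1+|\Delta|+|X^h|+|u^h|\big)\\&\le C\eta^{-1}|\Delta|^2+C\eta\big(1+|X^h|^2+|u^h|^2\big).\end{aligned}$$
By (12), we may replace $|u^h|^2$ by $|\alpha^h|^2$, and $r_k(X^h,u^h)$ by $\tilde r_k(X^h,\alpha^h)$. Together with (11) and (13), this gives
$$\liminf_h\mathbb E_h\int_0^te^{-\rho s}r_k(x^h,u^h)ds\ge\mathbb E_{\mathbb Q}\int_0^te^{-\rho s}\Big[\tilde r_k(X,\alpha)-C\eta\big(1+|X|^2+|\alpha|^2\big)\Big]ds .$$

The controls vanish after $t_0$. By Lemma 1, the expected integrals over $[t,\infty)$ tend to zero as $t\to\infty$, uniformly in $h$. Using $\|X\|_{\mathbb Q}\le C(|x|+\|\alpha\|_{\mathbb Q})$, we conclude that
$$V_k^{\rm ne}(x)\ge\inf_{\mathbb Q\in\mathcal P_{\Gamma^\sharp}}\mathbb E_{\mathbb Q}\int_0^\infty e^{-\rho s}\tilde r_{k+C\eta}(X,\alpha)ds-C\eta(1+|x|^2).$$
Since $\alpha$ is bounded, we may let $\eta\downarrow w/\underline\sigma^2$. Taking the supremum over $\alpha$ proves (10). The statement about thresholds follows from Proposition 1. ∎

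**Remark 1.** The adaptivity in Lemma 4 matters even for scalar noise. Let $\Gamma=[\underline\sigma^2,1]$, and let $\xi$ be a schedule fixed in advance. Nature can choose the variance according to the sign of $\xi$, or according to the sign of $\xi^2-1$. Since $|\xi|+|\xi^2-1|\ge1$, it can make one entry of $\int_0^t\phi(\xi_s)d\langle B\rangle_s$ at least $(1-\underline\sigma^2)t/4$ in absolute value, however fast the schedule switches.

## IV. A Matching Lower Bound

The counterexample uses a disc inside a linear image of $\Gamma$. The following lemma is proved in Appendix B.

**Lemma 5.** *Suppose $w>0$, and put $\delta=w/16$. There are $\Lambda_1,\Lambda_2\in\mathbb S^d$ of trace norm at most $\sqrt2$, and a number $c_0\in[\delta,\sqrt2]$, such that the image of $\Gamma$ under $\ell(\gamma)=(\Lambda_1\cdot\gamma,\Lambda_2\cdot\gamma)$ contains the closed disc with centre $(c_0,0)$ and radius $\delta$.*

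Write $\Lambda_i=R_i\Theta_iR_i$, where $R_i=(\Lambda_i^2)^{1/4}$ and $\Theta_i$ is symmetric with eigenvalues $\pm1$. Put $\Theta=\operatorname{diag}(\Theta_1,-\Theta_1,\Theta_2,-\Theta_2)$.

Take the state $x=(y,Z)\in\mathbb R\times\mathbb R^{4d}$ and the action $u=(u_1,u_2,u_3)\in\mathbb R\times\mathbb R\times\mathbb R^{1+4d}$. For a parameter $\chi\in\{0,1\}$, let
$$dy=\chi u_2\,dt,\qquad dZ=\varsigma(y,u_1)dB,\qquad\varsigma(y,v)=\begin{pmatrix}vR_1\\ yR_1\\ (v+y)R_2/\sqrt2\\ (v-y)R_2/\sqrt2\end{pmatrix}. \tag{14}$$
Set $\rho=4$, $\kappa=\delta/16$ and
$$r(x,u)=4Z^\top\Theta Z-c_0(u_1^2-y^2)+\frac\delta2(u_1^2+y^2)-\kappa u_2^2-|u_3-2x|^2. \tag{15}$$
The action $u_3$ serves only to make $M$ positive semidefinite. Direct calculation gives
$$\varsigma^\top\Theta\varsigma=(v^2-y^2)\Lambda_1+2vy\Lambda_2,\qquad|\varsigma|^2\le3(v^2+y^2),$$
and
$$\begin{aligned}\tfrac12x^\top Mx&=4|x|^2-4Z^\top\Theta Z-(c_0+\tfrac\delta2)y^2,\\ \tfrac12u^\top Ku&=(c_0-\tfrac\delta2)u_1^2+\kappa u_2^2+|u_3|^2 .\end{aligned}$$
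Thus $M\succeq0$, $K\succ0$, and (H) holds with $L=16$.

Apply Itô's formula to $Z^\top\Theta Z$ and then Fubini's theorem. Under any prior, the payoff equals
$$Z_0^\top\Theta Z_0+\mathbb E\int_0^\infty e^{-4t}\Big[\Psi(y_t,u_{1,t},\gamma_t)-\kappa u_{2,t}^2-|u_{3,t}-2x_t|^2\Big]dt, \tag{16}$$
where
$$\Psi(y,v,\gamma)=\big(\ell(\gamma)-(c_0,0)\big)\cdot(v^2-y^2,\ 2vy)+\frac\delta2(v^2+y^2).$$
The exploratory payoff without entropy has the same form, with the bracket averaged over $\theta_t$.

The vector $(v^2-y^2,2vy)$ has length $v^2+y^2$, but its mean vanishes when $v\sim\mathcal N(0,y^2)$. Therefore
$$\min_{\gamma\in\Gamma}\Psi(y,v,\gamma)\le-\frac\delta2(v^2+y^2),\qquad\int\Psi(y,v,\gamma)\,\mathcal N(0,y^2)(dv)=\delta y^2\quad(\gamma\in\Gamma). \tag{17}$$

**Theorem 2.** *Suppose $\Gamma$ is not a segment, and consider (14)–(15) with $\chi=1$. The non-exploratory problem has a quadratic value function and a linear feedback that is optimal from every initial state. In contrast, $V^\lambda(x)=+\infty$ for every $x$ and every $\lambda\ge0$. Moreover, $k^{\rm ne}\le0$ and $k^{\rm ex}\ge w/304$.*

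*Proof.* We solve the non-exploratory problem for both values of $\chi$. The function $\min_\gamma\Psi$ is continuous, even and homogeneous of degree two in $(y,v)$. By (17), there are $\iota\in\mathbb R$ and $b\ge\delta/2$ with
$$\max_v\min_\gamma\Psi(y,v,\gamma)=\min_\gamma\Psi(y,\iota y,\gamma)=-by^2 .$$
Let $p>0$ solve $4p+\chi p^2/\kappa=b$. Whenever $y$ is bounded, differentiating $e^{-4t}py_t^2$ gives
$$\int_0^\infty e^{-4t}(by^2+\kappa u_2^2)dt=py_0^2+\int_0^\infty e^{-4t}\kappa(u_2+\chi py/\kappa)^2dt. \tag{18}$$

Choose a Borel minimizer $\gamma^*(y,v)$ of $\Psi$, and let $u$ be elementary. On each interval of its time grid, $y_t$ and $u_t$ are determined by the path up to the left endpoint. We can therefore construct, interval by interval, a prior with $\gamma_t=\gamma^*(y_t,u_{1,t})$. By (16) and (18), the payoff under this prior is at most $Z_0^\top\Theta Z_0-py_0^2$.

The feedback $u=(\iota y,-\chi py/\kappa,2x)$ earns at least this amount under every prior. Under this feedback, $y$ is deterministic and $Z-Z_0$ is the integral of a smooth deterministic function against $B$. Thus $x_t$ is continuous in the path, with polynomially growing moments, and truncation and time discretization show that the control is admissible. We conclude that
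$$V^{\rm ne}(y,Z)=Z^\top\Theta Z-py^2, \tag{19}$$
so $k^{\rm ne}\le0$.

Now take $\chi=1$ and start the exploratory system at zero. For $s>0$, use
$$\mu_t=(0,s,2X_t),\qquad S_t=\operatorname{diag}(st,0,\dots,0).$$
This pair is admissible for the same reason, and $y_t=st$. Under every prior,
$$\int_0^\infty e^{-4t}y_t^2dt=\frac{s^2}{32},\qquad\int_0^\infty e^{-4t}s^2dt=8\cdot\frac{s^2}{32},\qquad\mathbb E\int_0^\infty e^{-4t}|Z_t|^2dt\le\frac32\cdot\frac{s^2}{32}.$$
The last bound follows from $\mathbb E|Z_t|^2\le6\int_0^ty_{t'}^2dt'$. Since $|\alpha|^2=5y^2+s^2+4|Z|^2$, we get $\|\alpha\|_{\mathbb Q}^2\le19s^2/32$.

By (16) and (17), for $k\ge0$,
$$V_k^0(0)\ge\frac{s^2}{32}\Big(\delta-8\kappa-\frac{19k}2\Big)=\frac{s^2}{64}(\delta-19k).$$
Letting $s\to\infty$ gives $k^{\rm ex}\ge\delta/19=w/304>0$. By Proposition 1, $V^\lambda(x)=+\infty$ for all $x$ and $\lambda\ge0$. ∎

## V. Solvability Equivalence and Vanishing Exploration

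### A. Classification of Ambiguity Sets

**Theorem 3.** *For every $\Gamma$ as in Section II and every $L\ge16$,*
$$\frac{w(\Gamma)}{304}\ \le\ \sup\,(k^{\rm ex}-k^{\rm ne})\ \le\ C_*(L,\underline\sigma)\,w(\Gamma).$$
*The supremum runs over LQ problems of all state and action dimensions satisfying (H) with constant $L$. Moreover, the following are equivalent.*

- *(a) $\Gamma$ is a segment.*
- *(b) $V^0=V^{\rm ne}$ for every LQ problem satisfying (H).*
- *(c) $k^{\rm ex}=k^{\rm ne}$ for every such problem.*
- *(d) For every such problem and every $x$, we have $\lim_{\lambda\downarrow0}V_k^\lambda(x)=V_k^{\rm ne}(x)$ in $(-\infty,\infty]$ for all but countably many $k$.*

*Under (a), the convergence holds at every continuity point of $k\mapsto V_k^{\rm ne}(x)$.*

*Proof.* The estimates follow from Theorems 1 and 2. Theorem 1 with $w=0$ shows that (a) implies (b).

Since (H) does not involve $K$, statement (b) gives $V_k^0=V_k^{\rm ne}$ for all $k$. Proposition 1 then gives (c). Letting $\lambda\to0$ and then $\varepsilon\to0$ in (6) gives convergence at every continuity point. A monotone function has at most countably many discontinuities, so (d) follows.

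If (a) fails, Theorem 2 gives $V_k^{\rm ne}(x)<\infty=V_k^\lambda(x)$ for all $k\in[0,w/304)$ and all $\lambda\ge0$. Hence (b), (c) and (d) fail. ∎

**Remark 2.** An exception in (d) is needed even without ambiguity. Take $dx=u\,dB$ with a standard Brownian motion, and $r=\rho x^2-u^2$. Every control has payoff $x^2$ before entropy is added. Thus $V^{\rm ne}(x)=x^2$, while $V^\lambda=+\infty$ for $\lambda>0$. This problem lies exactly at the common threshold.

### B. Vanishing Exploration

The failure of convergence does not depend on infinite values.

**Proposition 2.** *Suppose $\Gamma$ is not a segment, and consider (14)–(15) with $\chi=0$ and initial state $(y,Z)$, where $y\ne0$. For $0<\lambda\le\delta y^2$, both problems have finite values and optimal controls. Nevertheless,*
$$\lim_{\lambda\downarrow0}V^\lambda(y,Z)-V^{\rm ne}(y,Z)\ge\frac{3w}{128}\,y^2 .$$

*Proof.* Now $y$ is constant. Choose $\gamma^\lambda\in\Gamma$ with
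$$\ell(\gamma^\lambda)=\Big(c_0-\frac\delta2-\frac\lambda{2y^2},\ 0\Big),$$
which is a point of the disc. Then
$$\Psi(y,v,\gamma^\lambda)=\delta y^2+\frac\lambda2-\frac{\lambda v^2}{2y^2}.$$
Under the prior with constant covariance $\gamma^\lambda$, the averaged bracket in (16) plus $\lambda\mathcal H$ has the unique maximizer
$$\theta^\lambda=\mathcal N(0,y^2)\otimes\mathcal N\Big(0,\frac\lambda{2\kappa}\Big)\otimes\mathcal N\Big(2X_t,\frac\lambda2\mathrm{Id}\Big), \tag{20}$$
by the Gibbs variational formula. The maximum does not depend on $X_t$. By the second relation in (17), the payoff of $\theta^\lambda$ is the same under all priors. Hence $\theta^\lambda$ is optimal, and
$$V^\lambda(y,Z)=Z^\top\Theta Z+\frac14\Big(\delta y^2-\frac{(m-1)\lambda}2+\lambda\mathcal H(\theta^\lambda)\Big)\longrightarrow Z^\top\Theta Z+\frac\delta4y^2 .$$
In (19) we now have $p=b/4\ge\delta/8$. The limiting gap is therefore at least $3\delta y^2/8=3wy^2/128$. ∎

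Proposition 4 of [1] also gives convergence of the optimal policy to a point mass. This does not extend to the present class, even for scalar noise.

**Proposition 3.** *Let $d=1$ and $\Gamma=[\underline\sigma^2,1]$ with $\underline\sigma<1$. There are an LQ problem with a vector state, satisfying (H), $M\succeq0$ and $K\succ0$, and an initial state with the following property. For all small $\lambda>0$, there is an optimal randomized control whose first marginal is $\mathcal N(0,1)$ at all times. Every optimal randomized control agrees with it almost everywhere under one worst-case prior.*

*Proof.* Use (14)–(15) with
$$\chi=0,\quad y=1,\quad\Lambda_1=1,\quad\Lambda_2=0,\quad c_0=\frac{1+\underline\sigma^2}2,\quad\delta=\frac{1-\underline\sigma^2}2 .$$
Then $\ell(\Gamma)$ is the horizontal diameter of the disc. The proof that (20) is optimal used only points of this diameter, so it applies for $0<\lambda\le\delta$. Any other optimal control must attain the pointwise Gibbs maximum almost everywhere under the prior $\gamma^\lambda$. ∎

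## VI. Conclusion

Under (H), the geometry of the ambiguity set determines how far the solvability equivalence of [1] extends. For a segment, ordinary controls recover the full value of randomization before entropy is added, in every dimension and for indefinite rewards. For every other set, randomization can turn a solvable LQ problem into one with infinite value. The largest gap between the thresholds has exactly the order $w(\Gamma)$.

Two questions remain for segments. We have not characterized when the common value is attained by an ordinary control. We also do not know whether the exceptional set in Theorem 3(d) can contain a point strictly above the threshold.

## Appendix A: Proof of Lemma 4

For $a\in\mathcal Z$, define
$$g_a(N)=\max_{\gamma\in\Gamma}N\cdot\zeta(a,\gamma),\qquad\psi_a(N)=\frac{h+g_a(N)^-}{\sum_{a'\in\mathcal Z}\big(h+g_{a'}(N)^-\big)} .$$
The weights $\psi_a$ are positive, continuous and sum to one. Lemma 3 and homogeneity give $\sum_ag_a(N)^-\ge c_1|N|$ for some $c_1>0$. Since $g_ag_a^-\le0$ and $|g_a(N)|\le c|N|$, it follows that
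$$\sum_a\psi_a(N)g_a(N)\le ch. \tag{A.1}$$

Start from $N_0=0$. Given $N_i$, divide $[ih,(i+1)h)$ into consecutive intervals of lengths $l_a=h\psi_a(N_i)$, in a fixed order. Play the move $a$ on its interval. If $b_a$ is the increment of $B$ over that interval, set
$$N_{i+1}=N_i+\sum_al_a\,\zeta\big(a,\ b_ab_a^\top/l_a\big),$$
where $\zeta(a,\cdot)$ is extended affinely to $\mathbb S^d$.

By induction, $N_i$ and the switching times in step $i$ are continuous functions of the path up to $ih$. The integral defining $W^h$ is a locally finite sum of linear functions of increments between these times. This proves property 2.

In each step, $\xi$ is bounded, has at most $|\mathcal Z|$ jumps, and is known at time $ih$. Its averages over a finer deterministic grid therefore form elementary processes on bounded intervals. They converge to $\xi$ in $L^2(dt)$, uniformly in the path. This proves property 1.

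Fix a prior. The switching times in step $i$ are $\mathcal F_{ih}$-measurable. Optional sampling and the Burkholder inequality give
$$N_{i+1}-N_i=\int_{ih}^{(i+1)h}\zeta(a_s,\gamma_s)ds+\epsilon_i,\qquad\mathbb E[\epsilon_i\mid\mathcal F_{ih}]=0,\qquad\mathbb E|\epsilon_i|^2\le ch^2 .$$
The integral has norm at most $ch$. By (A.1), its inner product with $N_i$ is at most $ch^2$. Hence $\mathbb E|N_{i+1}|^2\le\mathbb E|N_i|^2+ch^2$, and so $\mathbb E|N_i|^2\le cih^2$.

By orthogonality, the second moment of $\sum_{i'<i}\epsilon_{i'}$ is also at most $cih^2$. Subtracting proves (9) at the times $ih$. An incomplete step changes the integral by at most $ch$, which proves (9) for all $t$. ∎

## Appendix B: Proof of Lemma 5

Choose $\gamma^0,\gamma^1\in\Gamma$ at the maximal distance $D$. By Definition 1, some $\gamma^2\in\Gamma$ is at distance at least $w$ from $[\gamma^0,\gamma^1]$. Let $H$ be its distance from the whole line through these points. All these distances are in the operator norm.

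We claim that $H\ge w/2$. This is clear if a nearest point $\gamma'$ of the line lies in the segment. Otherwise, suppose it lies beyond $\gamma^1$. Then
$$D+\|\gamma'-\gamma^1\|=\|\gamma'-\gamma^0\|\le H+D,$$
so $w\le\|\gamma^2-\gamma^1\|\le2H$. The case beyond $\gamma^0$ is symmetric.

By the Hahn–Banach theorem, there are linear functionals $\ell_1,\ell_2$ of norm one with
$$\ell_1(\gamma^1-\gamma^0)=D,\qquad\ell_2(\gamma^1-\gamma^0)=0,\qquad\ell_2(\gamma^2-\gamma^0)=H .$$
The image of $\Gamma$ contains a translate of the triangle with vertices $(0,0)$, $(D,0)$ and $(s,H)$, where $s=\ell_1(\gamma^2-\gamma^0)$. Maximality of $D$ gives $0\le s\le D$ and $H\le D$. The triangle has area $DH/2$ and perimeter at most $2D+2H\le4D$. Its inradius is therefore at least $H/4\ge2\delta$.

A disc of radius $2\delta$ contains a disc of radius $\delta$ whose centre is at distance $c_0\ge\delta$ from the origin. Rotate the plane so that this centre is $(c_0,0)$. The rotated functionals have norm at most $\sqrt2$, so they are represented by symmetric matrices of trace norm at most $\sqrt2$. Finally, $c_0\le\sqrt2$ because $\|\gamma\|\le1$ on $\Gamma$. ∎
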